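# Sharp Iteration Bounds for Generalized Fischer-Burmeister Path-Following on Monotone Linear Symmetric Cone Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider strictly feasible monotone linear complementarity problems over a symmetric cone of rank $r$. For every $p>1$ we give a Newton method with recentering, based on the smoothed generalized Fischer-Burmeister function. From any starting point its iterates are bounded and cluster only at solutions, and an accelerated version converges quadratically under a nonsingularity condition. After a finite initial phase, it reduces the smoothing parameter from $t_0$ to $\varepsilon$ in $O(\sqrt r\,(R/\varepsilon)^{|p-2|/2})$ steps if $p\ne2$, where $R\ge t_0$ bounds the smoothing path, and in $O(\sqrt r\log(t_0/\varepsilon))$ steps if $p=2$. The exponent is optimal among methods that move along segments in a wide multiplicative neighborhood of the path. For every $p\neq2$ there are linear programs with $2n+1$ constraints and polynomial bit size on which such methods need $2^n$ steps to halve the parameter. More generally, in this model a regular homogeneous smoothing admits polynomial path-following if and only if its zero curve lies between two hyperbolas.

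**Key words:** *symmetric cone complementarity problem, generalized Fischer-Burmeister function, smoothing Newton method, iteration complexity*

**Mathematics Subject Classification:** *90C33, 90C51, 90C60*

## 1 Introduction

The linear symmetric cone complementarity problem is to find $(x,y)\in V\times V$ such that

$$x\in K,\quad y\in K,\quad \langle x,y\rangle=0,\quad Ax+By=q, \tag{1.1}$$

where $V$ is a Euclidean Jordan algebra of rank $r$ with unit $e$, $K$ is its cone of squares, $A,B:V\to V$ are linear and $q\in V$. Throughout we assume:

- **(A1)** Monotonicity: $Au+Bv=0$ implies $\langle u,v\rangle\ge0$.
- **(A2)** Strict feasibility: $A\bar x+B\bar y=q$ for some $\bar x,\bar y\in\operatorname{int}K$.

This setting includes monotone linear second-order cone complementarity problems (SOCCP), and the optimality conditions of linear, second-order cone and semidefinite programs, whenever these are strictly feasible.

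Smoothing methods replace the complementarity condition by a smooth equation with a parameter $t$, apply Newton's method, and drive $t$ to zero. Chen and Mangasarian [3] introduced a large family of such equations. Chen, Qi and Sun [5] derived superlinear convergence from Jacobian consistency. Chen and Tseng [6] treated semidefinite problems. Quadratically convergent methods for the SOCCP were given by Hayashi, Yamashita and Fukushima [13] and by Narushima, Ogasawara and Hayashi [16].

Worst-case bounds have been studied mainly for smoothings whose zeros form the logarithmic central path. For these, Burke and Xu [2] proved global linear convergence with a rate that depends on the data. Hotta, Inaba and Yoshise [14] obtained a bound polynomial in $1/\varepsilon$, and Xu and Burke [20] gave a polynomial interior variant. Recently Dai, Diao, Liu and Zhang [8] obtained a smoothing Newton method of polynomial iteration complexity for symmetric cone programming.

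In [7], Chi, Wan and Zhu smoothed the generalized Fischer-Burmeister (FB) function of Pan, Kum, Lim and Chen [18] by

$$\phi_{p,t}(x,y)=\big(|x|^p+|y|^p+t^pe\big)^{1/p}-x-y. \tag{1.2}$$

They studied its Jacobian consistency on second-order cones for $1<p<4$, with the aim of controlling $t$ in a rapidly convergent method. Chen, Pan and Lin [4] had built such a method for box constraints.

Two questions motivate the present paper. (i) Does (1.2) lead to a globally and rapidly convergent method on cones? (ii) How fast can $t$ be reduced, and how does this depend on $p$?

The theory of [5] does not settle (i), because $\phi_{p,0}$ need not be locally Lipschitz when $p>2$. Indeed, if $x,y$ are $2\times2$ rank-one projections at a small angle $\alpha$, then $(x^p+y^p)^{1/p}$ has the eigenvalue $(1-\cos\alpha)^{1/p}$, which is of order $\alpha^{2/p}$.

Our contributions, all under (A1) and (A2), are the following.

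1. For every $p>1$ and every symmetric cone, we give a method that alternates Newton steps for (1.2) with a recentering onto the zero set of (1.2). It converges globally. After a finite initial phase it obeys the bounds stated in the abstract (Theorem 5.3). An accelerated version converges quadratically under a nonsingularity condition, without strict complementarity (Theorem 5.4).
2. For $p\ne2$ the exponent $|p-2|/2$ cannot be lowered by any method that moves along segments in a wide multiplicative neighborhood of the path, whatever its directions and parameter control. Such methods are not polynomial in the bit size, even for linear programming (Theorem 6.3).
3. Both results come from theorems about general smoothing curves. For regular curves, polynomial path-following in this sense is possible exactly when the curve lies between two hyperbolas (Corollary 6.4). The lower bound needs no regularity, and it covers the neural network function of [3] and the inverse barrier.

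The upper bound uses local norms in the spirit of Nesterov and Nemirovskii [17]. Bounds polynomial in $1/\varepsilon$ for inverse barriers in linear programming are due to den Hertog, Roos and Terlaky [9]. The lower bound folds a path in the manner of Klee and Minty [15]. Deza, Nematollahi and Terlaky [10] bent the logarithmic central path with exponentially many redundant constraints. Allamigeon, Benchimol, Gaubert and Joswig [1], whose segment-counting model we adopt, used coefficients of exponential bit size. For $p\neq 2$ neither device is needed.

Section 2 contains preliminaries. Section 3 identifies the zero set of (1.2). Section 4 estimates one Newton step, and Section 5 analyzes the method. Section 6 proves the lower bound, and Section 7 concludes.

In what follows, $\|s\|_\infty$ is the largest absolute spectral value of $s$, and $\Pi$ is the projection onto $K$. Divided differences are written $f[\cdot,\cdot]$ and $f[\cdot,\cdot,\cdot]$. Unless stated otherwise, the letter $C$ and the constants implied by $\asymp$ depend only on the number $\Lambda$ of Definition 2.2, or on $p$.

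## 2 Preliminaries

We refer to [11] for Jordan algebras. We use an associative inner product for which every primitive idempotent satisfies $\frac12\le\|c\|^2\le1$. This covers the trace inner product and the usual inner product on a product of second-order cones. It gives $\|u\circ v\|\le\|u\|_\infty\|v\|\le\sqrt2\|u\|\|v\|$.

Let $s=\sum_{i=1}^r s_ic_i$ be a spectral factorization and $V=\bigoplus_{i\le j}V_{ij}$ the associated Peirce decomposition. The component of $h$ in $V_{ij}$ is $h_{ij}=h_{ji}$, and $h_{ii}=h_ic_i$. A scalar function acts by $f(s)=\sum f(s_i)c_i$.

**Lemma 2.1.** *If $f$ is $C^2$ on an open interval containing the $s_i$, then its extension is $C^2$ near $s$, and*

$$f'(s)h=\sum_{i\le j}f[s_i,s_j]h_{ij},\qquad f''(s)[h,v]=2\sum_{i,j,k=1}^rf[s_i,s_j,s_k]\,(h_{ij}\circ v_{jk})_{ik}.$$

*Proof.* The first formula is in [19]. For the second, let $P$ be the quadratic representation. Take $f(\lambda)=(z-\lambda)^{-1}$ with $z$ large, and put $a=f(s)$. Write $ze-s-h=P(a^{-1/2})(e-P(a^{1/2})h)$ and invert. The second-order term of $f(s+h)$ is then $P(a)P(h)a$.

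The Peirce multiplication rules give $P(h)c_j=\sum_{i,k}(h_{ij}\circ h_{jk})_{ik}$. Also, $P(a)$ acts on $V_{ik}$ as $f(s_i)f(s_k)$, and $f[s_i,s_j,s_k]=f(s_i)f(s_j)f(s_k)$. The formula therefore holds for this $f$, after polarization. Expansion in powers of $1/z$ gives it for polynomials, and approximation in the $C^2$ norm gives the general case. $\square$

**Definition 2.2.** A *smoothing curve* is a set $\Gamma=\{(g(s),g(s)-s):s\in\mathbb R\}$, where $g$ is nondecreasing with limit $0$ at $-\infty$, $g(s)-s$ is nonincreasing with limit $0$ at $+\infty$, and $g(0)>0$. It is *regular* if $\Gamma=\{(\exp u,\exp(-\psi(u))):u\in\mathbb R\}$ for a $C^2$ function $\psi$ with

$$\Lambda^{-1}\le\psi'\le\Lambda,\qquad|\psi''|\le\Lambda$$

for some $\Lambda\ge1$. The *distortion* of a regular curve is

$$\kappa(\varrho)=\frac{\max\{ab:(a,b)\in\Gamma,\ |a-b|\le\varrho\}}{\min\{ab:(a,b)\in\Gamma,\ |a-b|\le\varrho\}}.$$

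Thus $\kappa$ is bounded exactly when $\Gamma$ lies between two hyperbolas $ab=\text{const}>0$. The curve $t\Gamma$ corresponds to $g_t(s)=tg(s/t)$, and if $\Gamma$ is regular then so is $t\Gamma$, with the same $\Lambda$. We put $g_0(s)=\max\{s,0\}$ and let $0\Gamma$ be the union of the two nonnegative half-axes. Note that $0\le g_t-g_0\le g(0)t$.

For $s\in V$ let $x=g_t(s)$, $y=x-s$, and

$$H_t(s)=Ax+By-q=(A+B)g_t(s)-Bs-q. \tag{2.1}$$

The zeros of $H_0$ correspond to the solutions of (1.1). The zeros $s(t)$ of $H_t$ for $t>0$, or the corresponding pairs $(x,y)$, form the *smoothing path*.

**Lemma 2.3.** *If $\Gamma$ is regular and $t>0$, then $H_t$ is injective and $H_t'(s)$ is invertible for all $s$.*

*Proof.* The operator $D=g_t'(s)$ is self-adjoint with $0\prec D\prec I$, and so is its average over any segment. For such an operator, $ADh+B(D-I)h=0$ and (A1) give $\langle h,D(I-D)h\rangle\le0$. Hence $h=0$, which proves both claims. $\square$

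## 3 Smoothing Function

In this section we show that (1.2) fits Definition 2.2. For $p>1$ let

$$N(a,b)=(a+b)^p-a^p-b^p,\qquad\Gamma_p=\{(a,b):a,b>0,\ N(a,b)=1\}.$$

**Lemma 3.1.** *The set $\Gamma_p$ is a regular smoothing curve, and its function $g$ is convex. On $\Gamma_p$ we have $ab\asymp(1+|a-b|)^{2-p}$. Hence $\kappa(\varrho)\asymp(1+\varrho)^{|p-2|}$.*

*Proof.* The function $N$ increases from $0$ to $\infty$ in each variable, so $\psi$ is well defined and smooth. With $\xi=b/a$ we have

$$\psi'=\frac{aN_a}{bN_b}=\pi(\xi):=\frac{(1+\xi)^{p-1}-1}{\xi\,[(1+\xi)^{p-1}-\xi^{p-1}]},\qquad \psi''=-(1+\psi')\,\xi\pi'(\xi).$$

On $(0,1]$ the function $\pi$ is positive, $\pi(0+)=p-1$, and $\xi\pi'(\xi)$ is bounded. Since $\pi(1/\xi)=1/\pi(\xi)$, the curve is regular.

Next, $g'=1/(1+N_a/N_b)$. With $\zeta=a/(a+b)$, the ratio $N_a/N_b=(1-\zeta^{p-1})/(1-(1-\zeta)^{p-1})$ decreases in $\zeta$, and $\zeta$ increases with $s$. So $g$ is convex.

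Finally, $N(a,b)\asymp ab(a+b)^{p-2}$, because $N(\zeta,1-\zeta)/(\zeta(1-\zeta))\to p$ at both ends of $(0,1)$. On $\Gamma_p$ we have $a+b\ge1$ and $\min\{a,b\}\le g(0)$, so $a+b\asymp1+|a-b|$. $\square$

**Theorem 3.2.** *Let $p>1$, $t>0$ and $\Gamma=\Gamma_p$. Then the following results hold.*

(i) *$\phi_{p,t}(x,y)=0$ if and only if $x=g_t(x-y)$.*

(ii) *At such a point, put $s=x-y$ and $D=g_t'(s)$. The Newton equation for the system $\phi_{p,t}(x,y)=0$, $Ax+By=q$ has the unique solution $(Dh,Dh-h)$, where $h=-H_t'(s)^{-1}H_t(s)$.*

*Proof.* (i) Sufficiency follows from the spectral factorization of $x-y$. For necessity, the subalgebra generated by $x,y,e$ is isomorphic to a Jordan algebra of Hermitian matrices, by the Shirshov-Cohn theorem [12]. We may therefore assume that $x,y$ are matrices.

Put $z=x+y$. Then $z\succ0$ and $z^p=|x|^p+|y|^p+t^pI$. Operator monotonicity of the $p$th root gives $z\succ|x|$ and $z\succ|y|$, so $x,y\succ0$. Consequently $[x,z^p]=[x,y^p]=:Q$, and also $[x,z]=[x,y]$.

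For $w\succ0$, the integral representation of $w^{1/p}$ gives

$$[x,w^{1/p}]=\frac{\sin(\pi/p)}{\pi}\int_0^\infty\lambda^{1/p}(\lambda+w)^{-1}[x,w](\lambda+w)^{-1}d\lambda.$$

Apply this to $w=z^p$ and to $w=y^p$, multiply by $Q^*$ and take traces. The left sides agree. But $0\prec(\lambda+z^p)^{-1}\prec(\lambda+y^p)^{-1}$, and $\operatorname{tr}(Q^*SQS)$ is strictly increasing in $S\succ0$ unless $Q=0$. Hence $Q=0$, and then $[x,y]=0$. The joint eigenvalues of $(x,y)$ lie on $t\Gamma_p$, which gives $x=g_t(x-y)$.

(ii) Let $f(\lambda)=\lambda^p$. The partial derivative of $\phi_{p,t}$ in $y$ acts on $V_{ij}$ as $f[y_i,y_j]/f[z_i,z_j]-1<0$. The kernel of $\phi_{p,t}'$ therefore has dimension $\dim V$. By (i) it contains $\{(Dh,Dh-h):h\in V\}$, so it equals this space. Now apply Lemma 2.3. $\square$

**Remark.** A Newton step for $H_t$ is thus a Newton step for the system of [7], followed by a *recentering*. The recentering keeps $x-y$ fixed and restores the smoothed complementarity equation. It costs one spectral factorization and $r$ monotone scalar equations.

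## 4 Estimation of the Newton Step

In this section $\Gamma$ is any regular curve and $t>0$. We write $x_i=g_t(s_i)$, $y_i=x_i-s_i$, $D_{ij}=g_t[s_i,s_j]$ and $W_{ij}=D_{ij}(1-D_{ij})$.

For scalar $s$, direct differentiation gives

$$g_t'=\frac{x}{x+\psi'y},\qquad g_t''=\frac{(\psi'+\psi'^2-\psi'')\,xy}{(x+\psi'y)^3},\qquad t\,\partial_tx=t\,\partial_ty=\frac{(1+\psi')\,xy}{x+\psi'y},$$

where $\psi'$ and $\psi''$ are evaluated at $\log(x/t)$. Therefore

$$|\partial_s\log x|+|\partial_s\log y|\le\frac{C}{x+y},\qquad|g_t''|\le\frac{Cxy}{(x+y)^3},\qquad0<t\,\partial_tx\le\frac{Cxy}{x+y}. \tag{4.1}$$

**Lemma 4.1.** *For real numbers $s_1\le s_2\le s_3$,*

$$W_{12}\asymp\frac{x_2y_1}{(x_2+y_1)^2},\qquad\big|g_t[s_1,s_2,s_3]\big|\le C\left(\frac{W_{12}W_{23}W_{13}}{x_2y_2}\right)^{1/2}. \tag{4.2}$$

*Proof.* By continuity we may assume $s_1<s_2<s_3$. Let $u=\log(x_2/x_1)$ and $v=\log(y_1/y_2)$, so that $\Lambda^{-1}\le v/u\le\Lambda$. Then

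$$s_2-s_1=x_2(1-\exp(-u))+y_1(1-\exp(-v)).$$

By concavity, $(1-\exp(-v))/(1-\exp(-u))$ lies between $1$ and $v/u$. Hence $D_{12}\asymp x_2/(x_2+y_1)$ and $1-D_{12}\asymp y_1/(x_2+y_1)$, which proves the first relation. The second is now equivalent to

$$\big|g_t[s_1,s_2,s_3]\big|\le\frac{Cx_3y_1}{(x_2+y_1)(x_3+y_2)(x_3+y_1)}. \tag{4.3}$$

**Case (1)** If $\log(x_3/x_1)\le1$, then $x$ and $y$ vary by bounded factors on $[s_1,s_3]$. So (4.3) follows from the bound on $g_t''$ in (4.1).

**Case (2)** If $\log(x_3/x_1)>1$, then $s_3-s_1\ge(1-\exp(-1/\Lambda))(x_3+y_1)$. Moreover,

$$|D_{23}-D_{12}|=|D_{23}(1-D_{12})-D_{12}(1-D_{23})|\le\frac{C(x_3y_1+x_2y_2)}{(x_2+y_1)(x_3+y_2)}.$$

Since $x_2y_2\le x_3y_1$, division by $s_3-s_1$ gives (4.3). $\square$

For $s\in V$ put $D=g_t'(s)$ and $W=D(I-D)$, so that $W$ acts on $V_{ij}$ as $W_{ij}$. Let $\underline w=\min_ix_iy_i$ and $\overline w=\max_ix_iy_i$, and define

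$$|h|_{s,t}=\left(\frac{\langle h,Wh\rangle}{\underline w}\right)^{1/2},\quad|\rho|^*_{s,t}=\left(\frac{\langle\rho,W^{-1}\rho\rangle}{\underline w}\right)^{1/2},\quad\delta(s,t)=\big|H_t'(s)^{-1}H_t(s)\big|_{s,t}.$$

Since $W_{ii}\asymp x_iy_i/(x_i+y_i)^2$, we have

$$|h_i|\le C(x_i+y_i)\,|h|_{s,t}. \tag{4.4}$$

**Lemma 4.2.** *For all $u,v,h\in V$,*

$$\big|\langle u,g_t''(s)[h,v]\rangle\big|\le C\,|h|_{s,t}\,\langle u,Wu\rangle^{1/2}\langle v,Wv\rangle^{1/2}.$$

*Proof.* Let $\hat h$ be the $r\times r$ matrix with entries $W_{ij}^{1/2}\|h_{ij}\|$, and define $\hat u,\hat v$ likewise. By Lemmas 2.1 and 4.1, the left side is at most

$$C\underline w^{-1/2}\sum_{i,j,k}\hat h_{ij}\hat v_{jk}\hat u_{ik}\le C\underline w^{-1/2}\|\hat h\|_F\|\hat v\|_F\|\hat u\|_F.$$

It remains to use $\|\hat h\|_F^2\le2\langle h,Wh\rangle$, and the same bound for $\hat u$ and $\hat v$. $\square$

**Lemma 4.3.** *There are $\delta_0\in(0,1]$ and $C_0\ge1$, depending only on $\Lambda$, with the following property. Let $\delta=\delta(s,t)\le\delta_0$ and $0\le\theta\le1$. Put $h=-H_t'(s)^{-1}H_t(s)$, $s^+=s+h$ and $t^+=t\exp(-\theta)$.*

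(i) *Between $(s,t)$ and $(s^+,t)$, the quadratic form $W$ and the numbers $\underline w$, $\overline w$, $\|x+y\|_\infty$ change by factors of at most $\exp(C\delta)$.*

(ii) *$H_{t^+}(s^+)=(A+B)\rho$ for some $\rho$ with*

$$\delta(s^+,t^+)\le2|\rho|^*_{s^+,t^+}\le C_0\Big(\delta^2+\theta\sqrt{r\overline w/\underline w}\Big),$$

*where $\overline w$ and $\underline w$ are evaluated at $(s,t)$.*

*Proof.* (i) We may assume $h\ne0$. Move along $s+\alpha h$, $0\le\alpha\le1$. Let a dot denote $d/d\alpha$, and put $\ell(\alpha)=|h|_{s+\alpha h,t}$.

Lemma 4.2 gives $\pm\dot D\preceq C\ell W$. Since $W^{-1}=D^{-1}+(I-D)^{-1}$, $W\preceq D$ and $W\preceq I-D$, it follows that

$$\pm\tfrac{d}{d\alpha}W^{-1}\preceq C\ell W^{-1},\qquad\text{and hence}\qquad\pm\dot W\preceq C\ell W.$$

Let $\chi$ be one of $xy$, $1/(xy)$, $x+y$, viewed as a scalar function of $s$. By Lemma 2.1, (4.1) and (4.4), the function $\frac1m\log\operatorname{tr}\chi^m(s+\alpha h)$ has derivative at most $C\ell$ in absolute value. Letting $m\to\infty$, we see that $\log\overline w$, $\log\underline w$ and $\log\|x+y\|_\infty$ are Lipschitz in $\alpha$ and obey the same bound almost everywhere.

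Therefore $|\dot\ell|\le C\ell^2$, with $\ell(0)=\delta$. For small $\delta_0$ this gives $\ell\le2\delta$ on $[0,1]$, and (i) follows by integration.

(ii) By (2.1), the identity holds with $\rho=\rho_1+\rho_2$, where

$$\rho_1=\int_0^1(1-\alpha)\,g_t''(s+\alpha h)[h,h]\,d\alpha,\qquad\rho_2=g_{t^+}(s^+)-g_t(s^+).$$

Lemma 4.2 and (i) give $|\rho_1|^*_{s^+,t}\le C\delta^2$.

Now hold $s^+$ fixed and change $t$ to $t^+$. The Jordan frame stays the same, and by (4.1) all $x_i,y_i$ change by bounded factors. By (4.2) the norms change by bounded factors too. The element $\rho_2$ is diagonal in this frame, with coefficients at most $C\theta x_iy_i/(x_i+y_i)$ in absolute value. Hence

$$\langle\rho_2,W^{-1}\rho_2\rangle\le C\theta^2\sum_ix_iy_i\le C\theta^2r\overline w.$$

This proves the second inequality.

For the first, let $h^+$ be the Newton step at $(s^+,t^+)$, and evaluate $D,W$ there. Then $A(\rho+Dh^+)+B(\rho+(D-I)h^+)=0$, so (A1) gives

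$$\langle h^+,Wh^+\rangle\le\|\rho\|^2+\langle\rho,(2D-I)h^+\rangle.$$

Since $W\preceq I/4$, $\|2D-I\|\le1$ and $D$ commutes with $W$, we obtain $|h^+|^2\le\frac14(|\rho|^*)^2+|\rho|^*|h^+|$. Thus $|h^+|\le2|\rho|^*$. $\square$

From now on we fix a small positive $\delta_1\le\min\{\delta_0,1/(2C_0)\}$, depending only on $\Lambda$.

**Lemma 4.4.** *If $\delta(s,t)\le\delta_1$, then $H_t$ has a zero. The values of $\underline w$, $\overline w$ and $\|x+y\|_\infty$ at this zero are within a factor $C$ of their values at $s$.*

*Proof.* Iterate Lemma 4.3 with $\theta=0$. Each step at least halves $\delta$, so the factors in part (i) have a bounded product. The local norms therefore stay uniformly equivalent and the steps are summable. The limit is a zero of $H_t$ with the stated property. $\square$

## 5 Smoothing Newton Method

**Algorithm 5.1.**

*Step 0.* Choose any $s\in V$ and $t_0>0$. Put $d=H_{t_0}(s)$. Put $\nu=1$ if $d\neq0$, and $\nu=0$ otherwise.

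*Step 1 (initial phase).* While $\nu>0$, perform in order

$$\nu\leftarrow\max\Big\{0,\ \nu-\frac{\delta_1}{2|H_{t_0}'(s)^{-1}d|_{s,t_0}}\Big\},\qquad s\leftarrow s-H_{t_0}'(s)^{-1}\big(H_{t_0}(s)-\nu d\big).$$

On exit, put $s^0=s$.

*Step 2.* For $k=0,1,\dots$, evaluate $\underline w,\overline w$ at $(s^k,t_k)$ and put

$$s^{k+1}=s^k-H_{t_k}'(s^k)^{-1}H_{t_k}(s^k),\qquad t_{k+1}=t_k\exp(-\theta_k),\qquad\theta_k=\frac{\delta_1}{2C_0}\sqrt{\frac{\underline w}{r\overline w}}.$$

**Lemma 5.2.** *Let $S\subset\operatorname{int}K\times\operatorname{int}K$ be compact. The set of all $s$ such that $H_t(s)=Ax'+By'-q$ for some $t\in[0,t_0]$ and some $(x',y')\in S$ is bounded.*

*Proof.* Choose $\sigma>0$ with $x',y'\succeq\sigma e$ on $S$. By (A1),

$$\sigma\langle e,x+y\rangle\le\langle x,y'\rangle+\langle x',y\rangle\le\langle x,y\rangle+\langle x',y'\rangle.$$

We have $\min\{x_i,y_i\}\to0$ as $|s_i|\to\infty$, uniformly for $t\le t_0$. So $x_iy_i-\frac\sigma2(x_i+y_i)$ is bounded above. Hence $\langle e,x+y\rangle$ is bounded. $\square$

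**Theorem 5.3.** *Assume (A1) and (A2), and let $\Gamma$ be regular. Then the following results hold.*

(i) *Step 1 terminates. The path $s(t)$ exists for all $t>0$ and is bounded on $(0,t_0]$.*

(ii) *Let $0<\varepsilon<t_0\le R$, and suppose $\|s(t)\|_\infty\le R$ on $[\varepsilon,t_0]$. Step 2 reaches $t_k\le\varepsilon$ after at most*

$$1+C\sqrt r\int_\varepsilon^{t_0}\sqrt{\kappa(R/t)}\,\frac{dt}t \tag{5.1}$$

*iterations. For $\Gamma=\Gamma_p$ this is at most $1+C\sqrt r\,(R/\varepsilon)^{|p-2|/2}$ if $p\ne2$, and $1+C\sqrt r\log(t_0/\varepsilon)$ if $p=2$.*

(iii) *The sequence $\{s^k\}$ is bounded and $H_0(s^k)\to0$. Every accumulation point therefore gives a solution of (1.1).*

*Proof.* (i) Let $\delta_\nu$ denote $\delta(s,t_0)$ for the problem with right-hand side $q+\nu d$. Initially $\delta_\nu=0$. If $\delta_\nu\le\delta_1/2$, then the update of $\nu$ gives $\delta_\nu\le\delta_1$. The Newton step restores $\delta_\nu\le C_0\delta_1^2\le\delta_1/2$.

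Apply Lemma 5.2 to the segment $S$ joining $(\bar x,\bar y)$ to the starting pair $(x,y)$. It shows that the zeros of $H_{t_0}-\nu d$, $0\le\nu\le1$, form a bounded set. By Lemma 4.4 the iterates of Step 1 are bounded too. So $\nu$ decreases by at least a fixed amount until it reaches zero.

Lemma 4.4 now gives a zero of $H_{t_0}$, and $t_0$ was arbitrary. Lemma 5.2 bounds the path on $(0,t_0]$.

(ii) By Lemma 4.3 and induction, $\delta(s^k,t_k)\le\delta_1$ for all $k$. By Lemma 4.4, $\overline w/\underline w\le C\kappa(R/t_k)$ whenever $t_k\ge\varepsilon$. Since $\kappa$ is nondecreasing,

$$\int_{t_{k+1}}^{t_k}\sqrt{\kappa(R/t)}\,\frac{dt}t\ge\theta_k\sqrt{\kappa(R/t_k)}\ge\frac1{C\sqrt r}.$$

Summation gives (5.1). The bounds for $\Gamma_p$ follow from Lemma 3.1.

(iii) Boundedness follows from (i) and Lemma 4.4, and $t_k\to0$ follows from (ii). Thus $\underline w\le g(0)t_k\|x+y\|_\infty\to0$. Lemma 4.3(ii) gives $H_{t_k}(s^k)=(A+B)\rho$ with $\|\rho\|\le\delta_1\sqrt{\underline w}$ for $k\geq1$. Since $H_t\to H_0$ uniformly, $H_0(s^k)\to0$. $\square$

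Fast local convergence can be added at the cost of one more linear system per iteration. Once Theorem 3.2 is available, the argument follows the usual pattern for Chen-Mangasarian smoothings [5, 6, 13].

Put $u^0=s^0$. If $H_0(u^k)=0$, stop. Otherwise let $\tau=\|H_0(u^k)\|^2$, and let $u^{k+1}$ be whichever of $s^{k+1}$ and $u^k-H_\tau'(u^k)^{-1}H_\tau(u^k)$ has the smaller value of $\|H_0\|$.

**Theorem 5.4.** *Assume (A1) and (A2), and let $\Gamma=\Gamma_p$ with $p>1$. Let $H_0(s^*)=0$, and suppose that $(A+B)D-B$ is nonsingular for every $D$ in the Clarke Jacobian $\partial\Pi(s^*)$. Then $\{u^k\}$ stops at $s^*$ or converges to it Q-quadratically.*

*Proof.* Constants in this proof may depend on the problem. By Lemma 3.1, $g''$ is a probability density, $\int|\xi|g''(\xi)\,d\xi=2g(0)$, and

$$g_\tau(u)=\int\Pi(u-\tau\xi e)\,g''(\xi)\,d\xi,\qquad g_\tau'(u)=\int\Pi'(u-\tau\xi e)\,g''(\xi)\,d\xi.$$

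Here $\Pi'$ exists for all but finitely many $\xi$. Upper semicontinuity and convexity of $\partial\Pi$ give $\operatorname{dist}(g_\tau'(u),\partial\Pi(s^*))\to0$ as $(u,\tau)\to(s^*,0)$. So $H_\tau'(u)^{-1}$ is bounded near $(s^*,0)$.

The projection is nonexpansive and strongly semismooth [19]. Its remainder $\Pi(v)-\Pi(s^*)-\Pi'(v)(v-s^*)$ therefore has norm at most $C\min\{\|v-s^*\|^2,\|v-s^*\|\}$. For $v=u-\tau\xi e$ this is at most $C(\|u-s^*\|^2+\tau|\xi|)$. Integration yields

$$\|H_\tau(u)-H_\tau'(u)(u-s^*)\|\le C\big(\|u-s^*\|^2+\tau\big). \tag{5.2}$$

Letting $\tau\downarrow0$ shows that $\|H_0(u)\|\asymp\|u-s^*\|$ near $s^*$. The solution set of (1.1) is convex by (A1), so $s^*$ is the only zero of $H_0$.

Next, $\|H_0(u^k)\|\le\|H_0(s^k)\|\to0$. By (A1), $A-B$ is invertible. Put $\zeta^k=(A-B)^{-1}H_0(u^k)$ and apply Lemma 5.2 to the pairs $(\bar x+\zeta^k,\bar y-\zeta^k)$ for large $k$. It shows that $\{u^k\}$ is bounded, so $u^k\to s^*$.

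By (5.2), the Newton candidate is within $C\|u^k-s^*\|^2$ of $s^*$. Hence $\|u^{k+1}-s^*\|\le C\|H_0(u^{k+1})\|\le C\|u^k-s^*\|^2$ for large $k$. $\square$

## 6 Lower Bound

In this section $K=\mathbb R^r_+$, which is a product of one-dimensional second-order cones. For a smoothing curve $\Gamma$ define

$$\mathcal N[t_1,t_2]=\{(x,y):Ax+By=q,\ \text{each }(x_j,y_j)\text{ lies on }\tau_j\Gamma\text{ for some }\tau_j\in[t_1,t_2]\}.$$

The set $\mathcal N[t,\gamma t]$ is the *wide neighborhood* of width $\gamma\ge1$. For $\Gamma_2$ it is the neighborhood $t^2\le2x_jy_j\le\gamma^2t^2$ used by interior point methods. As in [1], we bound the number of segments of any polygonal trajectory.

**Remark.** Step 2 of Algorithm 5.1 belongs to this model. Its Newton points $(x+Dh,y+Dh-h)$ satisfy the linear equations. For small $\delta_1$, (4.4) places them componentwise within a factor $2$ of $(x,y)$. By (4.1), (4.4) and the proof of Lemma 4.3, consecutive iterates differ componentwise by bounded factors. So the $k$th segment through the Newton points lies in $\mathcal N[t_k/C,Ct_k]$.

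For $n\ge1$ put $\beta=2+1/n$ and $\eta=1/(12n)$. Consider the linear program

$$\begin{aligned}\text{minimize }\ &3v_0+\sum_{i=1}^n\beta^{-i}v_i\\ \text{subject to }\ &X_0:=v_0+1\ge0,\qquad X_i^\pm:=v_i\pm(v_{i-1}-\beta^{-i})\ge0\quad(1\le i\le n).\end{aligned} \tag{6.1}$$

Let $Y_0,Y_i^\pm$ be the multipliers, and put $T_i=Y_i^+-Y_i^-$ and $T_{n+1}=0$. The dual equations are

$$Y_0+T_1=3,\qquad Y_i^++Y_i^-+T_{i+1}=\beta^{-i}\quad(1\le i\le n). \tag{6.2}$$

The vector $v$ is an affine function of $X$. After eliminating it, the optimality conditions have the form (1.1) with $r=2n+1$, and (A1) holds with equality. For (A2), take rapidly increasing positive $v_i$, $Y_0=3$ and $Y_i^\pm=\beta^{-i}/2$.

**Lemma 6.1.** *Consider the points $(v,Y)$ that satisfy (6.2) and, for both signs,*

$$|\min\{X_i^\pm,Y_i^\pm\}|\le\eta\beta^{-i}\qquad(1\le i\le n). \tag{6.3}$$

*All of them have $2<Y_0<4$. A polygonal curve of such points that goes from $X_0\ge2$ to $X_0\le1$ has at least $2^n$ segments.*

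*Proof.* By (6.2) and (6.3),

$$|T_i|\le Y_i^++Y_i^-+2\eta\beta^{-i}\le(1+2\eta)\beta^{-i}+|T_{i+1}|.$$

Summing, we obtain

$$|T_{i+1}|\le\frac{1+2\eta}{\beta-1}\beta^{-i}=\frac{n+1/6}{n+1}\beta^{-i}\le(1-5\eta)\beta^{-i}\qquad(0\le i\le n).$$

Thus $2<Y_0<4$ and $Y_i^++Y_i^-\ge5\eta\beta^{-i}$. One of $Y_i^\pm$ exceeds $\eta\beta^{-i}$, so (6.3) gives $|\min\{X_i^+,X_i^-\}|\le\eta\beta^{-i}$. That is,

$$\big|\,v_i-|v_{i-1}-\beta^{-i}|\,\big|\le\eta\beta^{-i}. \tag{6.4}$$

Call $v_i$ *low* if $v_i\le\eta\beta^{-i}$, and *high* if $v_i\ge2\beta^{-i-1}$. We claim that the curve has $2^i+1$ successive points at which $v_i$ is alternately high and low. For $i=0$, take the two endpoints.

Suppose the claim holds for $i-1$. At each of its points, (6.4) and $\beta\le3$ give $v_i\ge(1-4\eta)\beta^{-i}\ge2\beta^{-i-1}$, so $v_i$ is high. Between two consecutive points, $v_{i-1}$ takes the value $\beta^{-i}$, and there $v_i$ is low by (6.4). This proves the claim.

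An affine function of $v_n$ therefore changes sign $2^n$ times along the curve. This requires at least $2^n$ segments. $\square$

**Theorem 6.2.** *Let $\Gamma$ be any smoothing curve, and let $\gamma\ge1$ and $n\ge1$. Suppose that $\Gamma$ contains points $(a,b)$ and $(a',b')$ with positive coordinates such that*

$$ab\ge(80\gamma n2^n)^2\,a'b'. \tag{6.5}$$

*Then there are positive row scalings of (6.1) and a number $t_*>0$ with the following property. Every polygonal curve in $\mathcal N[0,\gamma t_*]$ that joins $\mathcal N[t_*,\gamma t_*]$ to $\mathcal N[0,t_*/2]$ has at least $2^n$ segments.*

*Proof.* Put $t_*=\sqrt{8/(ab)}$ and $\lambda=\sqrt{2a/b}$, so that $t_*a=2\lambda$ and $t_*b=4/\lambda$. Choose powers of two $\mu_i$ with

$$\tfrac12\eta\beta^{-i}\le\gamma t_*b'\mu_i\le\eta\beta^{-i}. \tag{6.6}$$

Multiply the first constraint by $\lambda$ and the $i$th pair of constraints by $\mu_i$. The new slacks and multipliers are

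$$(x_0,y_0)=(\lambda X_0,\,Y_0/\lambda),\qquad(x_i^\pm,y_i^\pm)=(\mu_iX_i^\pm,\,Y_i^\pm/\mu_i).$$

By (6.5), (6.6) and $\beta^{2n}\le2.72\cdot4^n$,

$$\frac{\gamma t_*a'}{\mu_i}\le\frac{16\gamma^2\beta^{i}}{\eta}\,\frac{a'b'}{ab}\le\eta\beta^{-i}. \tag{6.7}$$

Since $\Gamma$ is a nonincreasing curve, no point of it exceeds another in both coordinates. A point of $\mathcal N[0,\gamma t_*]$ is nonnegative, and so for each pair it satisfies $0\le x_i^\pm\le\gamma t_*a'$ or $0\le y_i^\pm\le\gamma t_*b'$. By (6.6) and (6.7) it satisfies (6.3). Lemma 6.1 then gives

$$t_*b/2<y_0<t_*b. \tag{6.8}$$

At the initial point, $(x_0,y_0)\in\tau\Gamma$ with $\tau\ge t_*$. Since $y_0<\tau b$, we get $x_0\ge\tau a\ge2\lambda$, that is, $X_0\ge2$. At the final point, $\tau\le t_*/2$ and $y_0>\tau b$. Hence $x_0\le\tau a\le\lambda$, that is, $X_0\le1$. Lemma 6.1 completes the proof. $\square$

The path exists here even if $\Gamma$ is not regular. Indeed, $t\Gamma$ is the graph of $-\partial f$ for a closed convex function $f$ whose slope tends to $0$ at infinity. By (A2), the objective plus $\sum_jf(x_j)$ attains its minimum, and the optimality conditions give a point of $\mathcal N[t,t]$.

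We now show that the exponent in Theorem 5.3 is sharp.

**Theorem 6.3.** *Let $p>1$, $p\ne2$, $\gamma\ge1$ and $\Gamma=\Gamma_p$. For every $n$ there are $t_*>0$ and a rational linear program satisfying (A2), with $2n+1$ constraints and bit size $O(n^2\log(n+1))$, for which the following results hold. The constants depend only on $p$ and $\gamma$.*

(i) *The conclusion of Theorem 6.2 holds.*

(ii) *On $(0,\gamma t_*]$ the path is bounded by $R=Cn(n2^n)^{2/|p-2|}\,t_*$. Thus the required number of segments is at least*

$$2^n=(R/t_*)^{|p-2|/2-o(1)}\qquad(n\to\infty).$$

(iii) *If $p<2$, then (i) remains true, with the same end sets, for curves in the larger non-interior set defined by $Ax+By=q$ and $|\min\{x_j,y_j\}|\le\gamma g(0)t_*$ for all $j$.*

*Proof.* (i) Let $\varrho=C'(n2^n)^{2/|p-2|}$ with $C'$ large.

**Case (1)** If $p>2$, choose $(a,b)\in\Gamma_p$ with $b=2a$, and $(a',b')\in\Gamma_p$ with $b'=\varrho$.

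**Case (2)** If $p<2$, choose $a'=b'=g(0)$. Choose $(a,b)\in\Gamma_p$ with $\varrho\le a\le4\varrho$ and $2a/b$ a power of $4$. This is possible because $a/b$ grows by at least a factor $4$ on that range.

In both cases $ab/(a'b')\asymp\varrho^{|p-2|}$ by Lemma 3.1, so (6.5) holds. The scalings $\lambda,\mu_i$ are powers of two with exponents $O(n)$, and each $\beta^{-i}$ has $O(n\log(n+1))$ bits.

(ii) Consider the path at $t\le\gamma t_*$. By (6.8), $y_0/t>b/(2\gamma)$, so regularity gives $x_0/t\le(2\gamma)^\Lambda a$. Thus $X_0\le C$, and (6.4) gives $X_i^\pm\le C$. The proof of Lemma 6.1 gives $Y_i^\pm\le2\beta^{-i}$. Using (6.6) and $t_*^2ab=8$, we obtain

$$x_0\le Ct_*a,\qquad y_0\le t_*b,\qquad x_i^\pm\le Ct_*\,ab/b',\qquad y_i^\pm\le Cnt_*b'.$$

In both cases each of these bounds is at most $Cn\varrho t_*$.

(iii) Since $a'=b'=g(0)$, the stated inequality together with (6.6) and (6.7) still implies (6.3). The rest of the proof of Theorem 6.2 is unchanged. $\square$

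Say that $\Gamma$ *admits polynomial path-following* if there are $\gamma\ge1$ and a polynomial $Q$ with the following property. For every linear program with $r$ constraints that satisfies (A2), and every $t>0$, a path point at $t$ can be joined to $\mathcal N[0,t/2]$ by at most $Q(r)$ segments inside $\mathcal N[0,\gamma t]$.

**Corollary 6.4.** *If a smoothing curve admits polynomial path-following, then*

$$0<\inf_{(a,b)\in\Gamma}ab\le\sup_{(a,b)\in\Gamma}ab<\infty. \tag{6.9}$$

*For regular curves the converse holds. In that case Step 2 of Algorithm 5.1 needs at most $1+C_\Gamma\sqrt r\log(t_0/\varepsilon)$ iterations on every problem (1.1) that satisfies (A1) and (A2).*

*Proof.* If (6.9) fails, then (6.5) can be met for all $\gamma$ and $n$. When $\Gamma$ touches an axis, this follows by continuity along the curve. Theorem 6.2 then gives $Q(2n+1)\ge2^n$ for all $n$, which is impossible.

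If $\Gamma$ is regular and (6.9) holds, then $\kappa$ is bounded. The claims follow from (5.1) and the Remark of this section. $\square$

Condition (6.9) fails for $\Gamma_p$ when $p\ne2$. It also fails for the neural network function $g(s)=\log(1+\exp s)$, for every curve with $g=g_0$ outside a bounded interval, and for the inverse barrier curve $a^2b=1$.

## 7 Conclusions

For strictly feasible monotone linear problems on symmetric cones, the smoothed generalized FB function gives a globally convergent Newton method for every $p>1$, with quadratic convergence of an accelerated version under a nonsingularity condition. The worst-case cost of following its path in wide neighborhoods has the exact exponent $|p-2|/2$. In this model the classical choice $p=2$ is the only polynomial one, and the same criterion (6.9) decides the question for all regular smoothing curves.

The results have three limitations. We count iterations in exact arithmetic and give no bound on the length of the initial phase. The analysis uses the recentering step, so it does not cover Newton's method for (1.2) without it. The lower bound concerns a fixed scaling of the problem and trajectories in the stated neighborhoods, so it does not exclude faster methods that rescale the constraints or leave those neighborhoods.
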